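# Which Crowds Can Learn? An Exact Criterion for Fictitious Play in Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free learning guarantee for a mean field game must hold whatever the agents' dynamics and control costs turn out to be. We determine which interaction rewards give fictitious play such a guarantee, for any continuously differentiable reward on finitely many sites and any number of populations. The guarantee holds exactly when each group of mutually influencing populations has two real weight vectors, not both zero and with non-negative sum, such that one makes the rewards potential and the other makes them monotone. For a single population, this shows that the two known sufficient conditions exhaust the possibilities. For several populations the weights may have mixed signs, which yields learnable games that no positive rescaling makes potential or monotone. Whenever the criterion fails, we construct an environment in which fictitious play stays away from equilibrium for an open set of initial beliefs.

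## 1 Introduction

Mean field games (MFGs) make learning in large multi-agent systems (MASs) manageable, because each agent responds to a distribution rather than to individuals. Mguni, Jennings and Munoz de Cote (2018) built a model-free method on this idea. They argue that indistinguishability of the agents makes the game a potential game, and they use fictitious play to find its equilibria. Their supplementary material also assumes a monotone reward.

In their setting the agents interact only through the reward, and the transition dynamics are unknown. This suggests a question: **for which interaction rewards does fictitious play succeed in every environment?** We ask it both for indistinguishable agents and for agents of several kinds, such as agents who differ in their averseness to crowds.

Existing guarantees largely follow two lines. The first runs from games of identical interest (Monderer and Shapley 1996) to potential MFGs (Cardaliaguet and Hadikhanloo 2017). The second runs from zero-sum games (Robinson 1951) to stable population games (Hofbauer and Sandholm 2009), zero-sum networks (Ewerhart and Valkanova 2020) and monotone MFGs (Hadikhanloo and Silva 2019; Perrin et al. 2020).

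Some hypothesis is needed, since fictitious play can cycle (Shapley 1964) and finite-horizon MFGs are PPAD-complete (Yardim, Goldman and He 2024). These negative results concern specially built rewards and do not classify a given one. The closest converse is due to Hofbauer and Hopkins (2005), who show that only rescaled zero-sum bimatrix games have a mixed equilibrium that is stable under all perturbed best-response dynamics. That criterion is local. It leaves out potential games, where learning succeeds by moving to a different equilibrium.

Our main result is a necessary and sufficient condition for global convergence. It covers both lines above as well as games outside them. For example, it covers a crowd-seeking population that pursues a crowd-avoiding one.

Several ingredients have precedents.

- The identity for the derivative of exploitability is used by Shamma and Arslan (2004) and by Hofbauer and Sandholm (2009).
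- A Lyapunov function that combines such gaps with a saddle function appears in work on neural networks by Seung et al. (1998).
- Our averaging argument follows Benaïm and Schreiber (2000).
- The converse uses Rockafellar's (1966) recovery of a convex function from its slopes. Its use of extra time steps to obtain convexity resembles the lossless S-procedure of Megretski and Treil (1993).

Sections 2 and 3 set up the problem. Section 4 states the criterion (Theorem 1), strengthens the mode of convergence (Theorem 2) and identifies the learnable games in three settings. Section 5 applies the criterion to spatial congestion. All proofs are in the supplementary material.

## 2 Background

### 2.1 Problem formulation: couplings and environments

Let $\mathcal S$ be a finite set of *sites* and let $\Delta$ be the set of probability distributions on it. There are $P\ge1$ populations, with profile $m=(m^1,\dots,m^P)\in\Delta^P$. A *coupling* is a family of $C^1$ maps $F^p:\Delta^P\to\mathbb R^{\mathcal S}$. An agent of population $p$ at site $x$ earns $F^p(m)(x)$.

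An agent's state consists of its site and possibly some internal variables. It evolves through the agent's own actions and noise. The agent also receives control rewards that do not depend on $m$. A policy therefore matters only through its *outcome* $y^p=(\mathbf m^p,\rho^p)$. Here $\mathbf m^p=(m^p_1,\dots,m^p_T)$ is the flow of site distributions and $\rho^p$ is the expected control reward.

**Definition 1.** An *environment* is a horizon $T$ together with non-empty compact convex sets of outcomes $K^p\subset\Delta^T\times\mathbb R$. It is *regular* if, for all $p$ and all $\xi\in(\mathbb R^{\mathcal S})^T$, the problem

$$V^p(\xi)=\max_{(\mathbf m^p,\rho^p)\in K^p}\ \langle\xi,\mathbf m^p\rangle+\rho^p$$

has exactly one maximiser.

Every finite Markov decision process gives an environment once policies may be mixed, and entropy regularisation makes it regular. Regularity plays the role of the unique minimiser condition of Hadikhanloo and Silva (2019).

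Conversely, every environment comes from a decision process. The agent selects $(\mathbf m^p,\rho^p)\in K^p$, receives $\rho^p$ and stores its choice. Its site at step $k$ is then drawn from $m^p_k$.

### 2.2 Fictitious play

Write $K=\prod_pK^p$ and $F^p(\mathbf m)=(F^p(m_1),\dots,F^p(m_T))$. A *best response* of population $p$ to $y=(\mathbf m,\rho)\in K$ is a maximiser for $\xi=F^p(\mathbf m)$. The *exploitability* is

$$\mathcal E^p(y)=V^p(F^p(\mathbf m))-\langle F^p(\mathbf m),\mathbf m^p\rangle-\rho^p\ \ge0,\qquad \mathcal E=\sum_p\mathcal E^p .$$

The equilibria are the zeros of $\mathcal E$.

Fictitious play (Brown 1951) starts from a belief $y_1\in K$ and sets

$$y_{n+1}=\frac{n\,y_n+\hat y_n}{n+1},$$

where each $\hat y_n^p$ is a best response to $y_n$. In *weakened* fictitious play (Leslie and Collins 2006), $\hat y_n^p$ need only be optimal up to an error that tends to zero. This allows best responses to be learned.

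**Definition 2.** A coupling has the *fictitious play property* if, in every regular environment, every weakened fictitious play sequence satisfies

$$\frac1{\log N}\sum_{n\le N}\frac{\mathcal E(y_n)}{n+1}\longrightarrow0. \tag{1}$$

Equivalently, for each $\varepsilon>0$, the rounds with $\mathcal E(y_n)>\varepsilon$ have logarithmic density zero.

## 3 MAS with Several Populations

Let $Q$ be a non-empty set of populations. Let $\mathcal T_Q$ be the space of perturbations $a=(a^p)_p$ of a profile, with $\sum_xa^p(x)=0$ for all $p$ and $a^p=0$ for $p\notin Q$. For $a,b\in\mathcal T_Q$, define

$$A_m(a,b)=\big(\langle a^p,DF^p(m)\,b\rangle\big)_{p\in Q}\in\mathbb R^Q .$$

Inequalities between vectors are read entry by entry.

**Definition 3.** Let $w,v\in\mathbb R^Q$, with entries of any sign.

- $w$ is a *potential weight* if $w\cdot A_m(a,b)=w\cdot A_m(b,a)$ for all $m\in\Delta^P$ and $a,b\in\mathcal T_Q$.
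- $v$ is a *monotone weight* if $v\cdot A_m(a,a)\le0$ for all $m\in\Delta^P$ and $a\in\mathcal T_Q$.
- A *certificate for $Q$* is a pair $(w,v)\ne(0,0)$, consisting of a potential weight and a monotone weight, with $w+v\ge0$.

By the Poincaré lemma, $w$ is a potential weight exactly when $(w_pF^p)_{p\in Q}$ is the gradient along $\mathcal T_Q$ of a function $\Phi$, its *potential*. Fixing $o\in\Delta^Q$, we may take

$$\Phi(m)=\int_0^1\sum_{p\in Q}w_p\big\langle F^p\big(o+t(m^Q-o),\,m^{-Q}\big),\,m^p-o^p\big\rangle\,dt,$$

which is $C^1$ in all variables. Similarly, $v$ is a monotone weight exactly when $(v_pF^p)_{p\in Q}$ is Lasry–Lions monotone in $m^Q$. The familiar hypotheses are the certificates $(w,0)$ with $w>0$ and $(0,v)$ with $v>0$.

Population $q$ *influences* $p$ if $\langle a^p,DF^p(m)b\rangle\neq0$ for some $m$, some $a\in\mathcal T_{\{p\}}$ and some $b\in\mathcal T_{\{q\}}$. This relation defines the directed *influence graph*.

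## 4 Theoretical Contribution

### 4.1 Certificates characterise the fictitious play property

**Theorem 1.** *For any coupling, the following are equivalent.*

1. *It has the fictitious play property.*
2. *In every regular environment, exact fictitious play satisfies $\liminf_n\mathcal E(y_n)=0$ for a dense set of initial beliefs.*
3. *Every non-empty set of populations has a certificate.*
4. *Every strongly connected component of the influence graph has a certificate.*

*If these fail, there is a regular environment, with $T\le9P^2$ and Lipschitz best-response flows, in which exact fictitious play has $\liminf_n\mathcal E(y_n)>0$ for all $y_1$ in a non-empty open subset of $K$.*

The idea is as follows. The long-run average of the vector $(\mathcal E^p)_p$ is orthogonal to every potential weight and has non-positive product with every monotone weight. A certificate makes these constraints incompatible with persistent exploitability. Without a certificate, a separation argument supplies the pieces of a cycle.

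### 4.2 Stronger forms of convergence

**Theorem 2.** *Suppose the influence graph is strongly connected and $(w,v)$ is a certificate for the set of all populations.*

*(a) Suppose $DF$ is Lipschitz and the environment is regular, with best-response flows Lipschitz in $\xi$. Then exact fictitious play satisfies $\mathcal E(y_n)\to0$, so all its cluster points are equilibria.*

*(b) Suppose $w+v>0$ or $w+v=0$. Then exact fictitious play satisfies (1) in every environment, regular or not, however ties are broken.*

For strongly connected couplings with Lipschitz derivative, certificates therefore also characterise ordinary convergence in the environments of part (a).

### 4.3 The learnable games

**Corollary 1.** *A coupling for one population has the fictitious play property if and only if it is potential or monotone.*

Thus indistinguishability alone gives no guarantee. With a second population, exactly one more class appears.

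**Corollary 2.** *Suppose $P=2$ and each population influences the other. The fictitious play property holds if and only if there is*

- *a positive potential weight, or*
- *a positive monotone weight, or*
- *a potential weight with $w_1w_2<0$ whose potential is convex.*

In the third class, one population climbs a jointly convex function while the other descends it.

The next result applies in particular to couplings given by normal-form games, with players as populations and actions as sites.

**Corollary 3.** *Suppose $P\geq2$, the influence graph is strongly connected, and no population influences itself. The fictitious play property holds if and only if*

- *there is a positive potential weight, or*
- *there is a positive monotone weight, or*
- *the graph is bipartite and some potential weight is positive on one of its two sides.*

The third class includes bipartite network games in which each player on one side is a friend or a foe. A friend plays identical-interest games with all its neighbours, and a foe plays zero-sum games with all its neighbours.

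## 5 Examples

The spatial congestion game of Mguni, Jennings and Munoz de Cote pays $g(x)(1+\text{density at }x)^{-\alpha}$, where $g>0$ measures desirability and $\alpha$ measures averseness. We consider three variants on $|\mathcal S|\ge3$ sites, writing $M=\frac1P\sum_pm^p$, and then one further game.

**Example 1:** *Unequal averseness*

Let $F^p(m)(x)=g(x)(1+M(x))^{-\alpha_p}$ with $\alpha_p>0$. *The fictitious play property holds if and only if all the $\alpha_p$ are equal.*

If they are equal, $(0,\mathbf 1)$ is a certificate. Suppose instead that $\alpha_1\ne\alpha_2$, and let $(w,v)$ be a certificate for $\{1,2\}$. Fix sites $x\ne x'$, let $z=\delta_x-\delta_{x'}$, and put

$$k_p=\frac{\alpha_p}{P}\Big[g(x)(1+M(x))^{-\alpha_p-1}+g(x')(1+M(x'))^{-\alpha_p-1}\Big]>0 .$$

Testing with $a=(z,0)$ and $b=(0,z)$ gives $w_1k_1=w_2k_2$. Testing with $a=(sz,tz)$ gives $(v_1k_1s+v_2k_2t)(s+t)\ge0$ for all $s,t$, so $v_1k_1=v_2k_2$. Hence $k_1/k_2$ is independent of $m$. Varying $M(x)$ with $M(x')$ fixed shows that this is false.

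**Example 2:** *Crowd-seekers and crowd-avoiders*

Take logarithms, so that $F^p(m)(x)=\log g(x)-\alpha_p\log(1+M(x))$, and allow each $\alpha_p\ne0$ to have either sign. With $v_p=1/\alpha_p$,

$$v\cdot A_m(a,b)=-\frac1P\sum_x\frac{\big(\sum_pa^p(x)\big)\big(\sum_pb^p(x)\big)}{1+M(x)}$$

is symmetric and negative semidefinite. So $(-v,v)$ is a certificate, and *the fictitious play property always holds*. By Theorem 2(b), (1) also holds in unregularised finite decision processes.

Here every potential weight has $w_p\alpha_p$ independent of $p$, and every monotone weight has $v_p\alpha_p\ge0$. When the $\alpha_p$ have mixed signs, no positive weight of either kind exists.

**Example 3:** *Density measured on cells*

Let $P=1$ and $\alpha>0$. Partition $\mathcal S$ into at least two cells, and let $F(m)(x)=g(x)(1+m(\text{cell of }x))^{-\alpha}$. *If $g$ is non-constant on some cell, the property fails.*

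Take $x,x'$ in that cell with $g(x)\ne g(x')$, and take $x''$ outside it. For $a=\delta_x-\delta_{x'}$ and $b=\delta_x-\delta_{x''}$ we have $A_m(a,a)=A_m(b,a)=0\ne A_m(a,b)$. So $F$ is not potential. Also $A_m(a+tb,a+tb)>0$ for small $t$ of the right sign, so $F$ is not monotone.

**Example 4:** *A certificate that needs both weights*

Take three populations and two sites. In the direction $\delta_x-\delta_{x'}$, let the Jacobian be

$$\begin{pmatrix}-1&\varepsilon&\varepsilon\\ \varepsilon&1&\varepsilon\\-\varepsilon&-\varepsilon&-1\end{pmatrix},\qquad\varepsilon>0\text{ small}.$$

The potential weights are the multiples of $w=(1,1,-1)$, whose potential is neither convex nor concave. The middle diagonal entry rules out a positive monotone weight. Yet $v=(1,-\frac12,2)$ is a monotone weight and $w+v>0$, so the property holds.

## 6 Conclusion

We have characterised the interaction rewards for which fictitious play succeeds regardless of the environment. Potentiality and monotonicity are the two extreme cases of one condition, and with several populations there are learnable games between them.

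The converse concerns guarantees over all environments. Its counterexamples use internal states and purpose-built strongly convex control costs. A coupling without a certificate may still be learnable under restricted dynamics, such as linear Gaussian dynamics with quadratic costs, and we do not classify those cases.

## References

Benaïm, M.; Hofbauer, J.; and Sorin, S. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.

Benaïm, M., and Schreiber, S. 2000. Ergodic properties of weak asymptotic pseudotrajectories for semiflows. *J. Dynam. Differential Equations* 12.

Brown, G. 1951. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*.

Cardaliaguet, P., and Hadikhanloo, S. 2017. Learning in mean field games: the fictitious play. *ESAIM COCV* 23.

Ewerhart, C., and Valkanova, K. 2020. Fictitious play in networks. *Games Econ. Behav.* 123.

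Hadikhanloo, S., and Silva, F. 2019. Finite mean field games: fictitious play and convergence to a first order continuous mean field game. *J. Math. Pures Appl.* 132.

Hofbauer, J., and Hopkins, E. 2005. Learning in perturbed asymmetric games. *Games Econ. Behav.* 52.

Hofbauer, J., and Sandholm, W. 2009. Stable games and their dynamics. *J. Econ. Theory* 144.

Leslie, D., and Collins, E. 2006. Generalised weakened fictitious play. *Games Econ. Behav.* 56.

Megretski, A., and Treil, S. 1993. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3.

Mguni, D.; Jennings, J.; and Munoz de Cote, E. 2018. Decentralised learning in systems with many, many strategic agents. *AAAI*. arXiv:1803.05028.

Monderer, D., and Shapley, L. 1996. Fictitious play property for games with identical interests. *J. Econ. Theory* 68.

Perrin, S.; Pérolat, J.; Laurière, M.; Geist, M.; Elie, R.; and Pietquin, O. 2020. Fictitious play for mean field games: continuous time analysis and applications. *NeurIPS*.

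Robinson, J. 1951. An iterative method of solving a game. *Ann. Math.* 54.

Rockafellar, R. T. 1966. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17.

Seung, H. S.; Richardson, T.; Lagarias, J.; and Hopfield, J. 1998. Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. *NIPS* 10.

Shamma, J., and Arslan, G. 2004. Unified convergence proofs of continuous-time fictitious play. *IEEE Trans. Automat. Control* 49.

Shapley, L. 1964. Some topics in two-person games. In *Advances in Game Theory*.

Yardim, B.; Goldman, A.; and He, N. 2024. When is mean-field reinforcement learning tractable and relevant? *AAMAS*.

## Supplementary Material

### Assumptions

Throughout, $\mathcal S$ is finite and each $F^p$ is $C^1$ on a neighbourhood of $\Delta^P$. Environments are regular except in Theorem 2(b). We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

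### Technical Proofs

#### Preliminary results

**Lemma 1.** *On a strongly connected component, a potential or monotone weight with one zero entry is zero.*

*Proof.* Let $q$ influence $p\neq q$. Choose $m$, $a\in\mathcal T_{\{p\}}$ and $b\in\mathcal T_{\{q\}}$ with $\kappa=\langle a^p,DF^p(m)b\rangle\ne0$.

If $w_q=0$, then $w_p\kappa=w\cdot A_m(a,b)=w\cdot A_m(b,a)=0$, so $w_p=0$. If $v_q=0$, then $t\mapsto v\cdot A_m(a+tb,a+tb)$ is non-positive and affine with slope $v_p\kappa$, so $v_p=0$. Zeros therefore propagate along edges. ∎

In a regular environment, the maximiser defining $V^p(\xi)$ is continuous in $\xi$, and its flow part is $\nabla V^p(\xi)$. Hence $\mathcal E^p$ is $C^1$.

Let $\hat y=(\hat{\mathbf m},\hat\rho)$ be the best response to $y$. Write $\dot f(y)$ for the derivative of a function $f$ at $y$ in the direction $\hat y-y$. Put

$$d=\hat{\mathbf m}-\mathbf m,\qquad r^p(y)=\sum_k\langle d_k^p,DF^p(m_k)\,d_k\rangle .$$

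The definition of $\mathcal E^p$ and the chain rule give

$$\mathcal E^p=\langle F^p(\mathbf m),d^p\rangle+\hat\rho^p-\rho^p,\qquad\dot{\mathcal E}^p=r^p-\mathcal E^p. \tag{2}$$

By regularity, $\mathcal E^p(y)=0$ implies $\hat y^p=y^p$.

**Lemma 2.** *Let $(w,v)$ be a certificate for $Q$, with potential $\Phi$, and set*

$$\Psi(y)=\sum_k\Phi(m_k)+\sum_{p\in Q}\big(w_p\rho^p-v_p\mathcal E^p(y)\big).$$

*At every $y$ with $\mathcal E^q(y)=0$ for all $q\notin Q$,*

$$\dot\Psi=\sum_{p\in Q}(w_p+v_p)\,\mathcal E^p-\sum_kv\cdot A_{m_k}(d_k,d_k)\ \ge\ 0. \tag{3}$$

*If moreover $\dot\Psi(y)=0$, then $r^p(y)=0$ for every $p\in Q$ with $(w_p,v_p)\ne(0,0)$.*

*Proof.* At such a point each $d_k$ lies in $\mathcal T_Q$. By (2), the derivative of $\sum_k\Phi(m_k)+\sum_pw_p\rho^p$ is $\sum_pw_p\mathcal E^p$. Subtracting $\sum_pv_p(r^p-\mathcal E^p)$ gives (3), in which every term is non-negative.

Suppose $\dot\Psi=0$, and let $Z=\{p\in Q:w_p+v_p=0\}$. For $p\in Q\setminus Z$ we get $\mathcal E^p=0$, so $d^p=0$ and $r^p=0$. Thus each $d_k$ is supported on $Z$.

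On perturbations supported on $Z$, the form $v\cdot A_{m_k}=-w\cdot A_{m_k}$ is symmetric and negative semidefinite. It vanishes at $(d_k,d_k)$, so $d_k$ lies in its kernel. Pairing $d_k$ with its own $p$-th component and summing over $k$ gives $v_pr^p=0$ for $p\in Z$. Finally, on $Z$ the condition $(w_p,v_p)\ne(0,0)$ means $v_p\ne0$. ∎

#### Proof of Theorem 1

The implications 1 ⇒ 2 and 3 ⇒ 4 are immediate.

**4 ⇒ 3.** Let $Q'$ be non-empty. The components form an acyclic graph, so some component $Q$ meets $Q'$ and is influenced by no member of $Q'\setminus Q$. Restrict its certificate to $Q\cap Q'$ and extend it by zero to $Q'$.

The resulting weighted forms on $\mathcal T_{Q'}$ depend only on the components in $Q\cap Q'$, so they inherit symmetry and semidefiniteness respectively. The pair is non-zero by Lemma 1.

**3 ⇒ 1.** By compactness and regularity, the distance from $\hat y_n$ to the exact best response tends to zero. So, for every $C^1$ function $f$,

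$$f(y_{n+1})-f(y_n)=\frac{\dot f(y_n)+o(1)}{n+1}. \tag{4}$$

Let $\nu$ be a weak limit point of the probability measures proportional to $\sum_{n\le N}\delta_{y_n}/(n+1)$. Summing (4) shows that $\int\dot f\,d\nu=0$ for all such $f$.

Suppose that $Q=\{p:\int\mathcal E^p\,d\nu>0\}$ is non-empty, and take a certificate for it. Lemma 2 applies $\nu$-almost everywhere. Since $\int\dot\Psi\,d\nu=0$, we have $\dot\Psi=0$ almost everywhere. Hence $r^p=0$ almost everywhere for some $p\in Q$.

By (2), $\int\mathcal E^p\,d\nu=\int r^p\,d\nu=0$, a contradiction. So $\int\mathcal E\,d\nu=0$ for every limit point, which proves (1).

**2 ⇒ 3, and the final assertion.** Suppose $Q$ has no certificate. We first construct a non-convergent path of beliefs. We then choose control rewards that make it a fictitious play sequence.

*Step 1: separation.* Let $\mathcal C\subset\mathbb R^Q$ be the convex cone of finite sums of vectors $A_m(a,a)$. Let $\mathcal L$ be the linear space of finite sums of vectors $A_m(b,a)-A_m(a,b)$. In both, $a,b\in\mathcal T_Q$ and $m$ has positive entries. We claim that

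$$\{(\ell-c,\ c-z):\ c\in\mathcal C,\ \ell\in\mathcal L,\ z\ge0\}=\mathbb R^Q\times\mathbb R^Q .$$

Otherwise this convex cone lies in a half-space. Then some $(w,u)\ne0$ satisfies $w\cdot(\ell-c)+u\cdot(c-z)\le0$ throughout. This forces $w\perp\mathcal L$, $u\ge0$, and $(u-w)\cdot c\le0$ on $\mathcal C$. By continuity in $m$, the pair $(w,u-w)$ is a certificate, a contradiction.

Consequently, for each $q\in Q$ and each sign, there are $c^{q\pm}\in\mathcal C$ and $\ell^{q\pm}\in\mathcal L$ with

$$c^{q\pm}\ge\mathbf 1,\qquad\ell^{q\pm}-c^{q\pm}=\pm\mathbf 1_q,$$

where $\mathbf 1_q$ is the $q$-th unit vector. By Carathéodory's theorem, each of these vectors is a sum of at most $|Q|$ terms.

For $\omega\in(0,1)$ and $\theta\in[-1,1]^Q$, form a list of triples as follows. For each $q$ and each sign, let $\lambda=\sqrt{(1\pm\theta_q)/2}$.

- Each term $A_m(a,a)$ of $c^{q\pm}$ contributes $(m,\lambda a,0)$.
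- Each term $A_m(b,a)-A_m(a,b)$ of $\ell^{q\pm}$ contributes $(m,\lambda\sqrt\omega\,a,\lambda\sqrt\omega\,b)$.

Summing over the triples $(m,a,b)$ of this list, put

$$c=\sum\big[A_m(a,a)+A_m(b,b)\big],\qquad\ell=\sum\big[A_m(b,a)-A_m(a,b)\big].$$

Uniformly in $\theta$, we have $c\ge\mathbf 1-O(\omega)$, $\ell=O(\omega)$ and $\ell-\omega c=\omega\theta+O(\omega^2)$. Fix $\omega$ so small that, for all $\theta$,

$$c+\omega\ell\ge\tfrac12\mathbf 1,\qquad|\ell-\omega c-\omega\theta|_\infty\le\omega/2. \tag{5}$$

*Step 2: a closed loop.* Let $\delta>0$ be small. Give each triple two time steps, called *loop steps*, with profiles

$$m+\delta(a\cos\phi+b\sin\phi)\quad\text{and}\quad m+\delta(b\cos\phi-a\sin\phi).$$

Together these form a $2\pi$-periodic curve of flows $\gamma(\phi)$. For $p\in Q$, define

$$\Gamma^p(\phi,\psi)=\int_\phi^\psi\big\langle F^p(\gamma(\tau))-F^p(\gamma(\phi)),\ (\gamma'+\omega\gamma'')^p(\tau)\big\rangle\,d\tau .$$

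Then $\Gamma=\int_\phi^\psi\int_\phi^\tau H(\tau,\sigma)\,d\sigma\,d\tau$, where

$$H(\tau,\sigma)=\sum_kA_{\gamma_k(\sigma)}\big(\gamma_k'(\tau)+\omega\gamma_k''(\tau),\ \gamma_k'(\sigma)\big).$$

If each subscript $\gamma_k(\sigma)$ is replaced by its base point $m$, then $\delta^{-2}H$ becomes

$$(1+\omega\partial_\tau)\big[c\cos(\tau-\sigma)+\ell\sin(\tau-\sigma)\big].$$

Since $DF$ is continuous, this replacement changes each entry by at most some $\eta=\eta(\delta)$, which tends to zero with $\delta$, uniformly in $\theta,\tau,\sigma$. Integrating, with $t=\psi-\phi$, we obtain

$$\big|\delta^{-2}\Gamma(\phi,\psi)-(c+\omega\ell)(1-\cos t)-(\ell-\omega c)(t-\sin t)\big|_\infty\le\eta t^2/2. \tag{6}$$

By (5) and (6), the continuous map

$$\theta\mapsto\theta-\frac{\Gamma(0,2\pi)}{2\pi\omega\delta^2}$$

has maximum norm at most $\frac12+\pi\eta/\omega$, which is at most $1$ for small $\delta$. Brouwer's theorem gives a $\theta$ with $\Gamma(0,2\pi)=0$. We use this $\theta$ from now on.

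The integrand defining $\Gamma$ then has integral zero over a period, so $\Gamma$ is $2\pi$-periodic in $\psi$. Also, (6) at $t=2\pi$ gives $|\ell-\omega c|_\infty\le\pi\eta$. For $|t|\le\pi$ we have $1-\cos t\ge2t^2/\pi^2$ and $|t-\sin t|\le t^2$. Hence, for small $\delta$ and all $\phi,\psi$,

$$\Gamma^p(\phi,\psi)\ge\frac{\delta^2}{20}\operatorname{dist}(\psi-\phi,2\pi\mathbb Z)^2. \tag{7}$$

*Step 3: discrete rounds.* We turn the loop into a spiral, so that the separation between turns absorbs the discretisation error.

By Step 1, there are at most $|Q|$ pairs $(m_j,a_j)$ with $\sum_jA_{m_j}(a_j,a_j)\ge\mathbf 1$. Add one *extra step* for each pair. The horizon is now at most $8|Q|^2+|Q|\le9P^2$.

For $s\ge0$ let $\zeta(s)=e^{-s/4}$. Define the flow $X(s)$ to be $\gamma(\omega s)$ on the loop steps and $m_j+\sqrt\delta\,\zeta(s)a_j$ on extra step $j$. Put

$$Y(s)=\int_0^1(X+X')\big(\log(e^s+u)\big)\,du .$$

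For small $\delta$, both $X$ and $Y$ consist of probability distributions. Write $X_n=X(\log n)$ and $Y_n=Y(\log n)$. The derivative of $t\mapsto tX(\log t)$ is $(X+X')(\log t)$, so

$$(n+1)X_{n+1}=nX_n+Y_n. \tag{8}$$

For $s,t\ge0$ and $p\in Q$, we now bound from below

$$G^p(s,t)=\int_s^t\big\langle F^p(X(\tau))-F^p(X(s)),\ (Y^p)'(\tau)\big\rangle\,d\tau .$$

On extra step $j$ we have $Y'=\sqrt\delta\,\chi\,\zeta'a_j$, where

$$\chi(s)=\tfrac34\int_0^1(1+ue^{-s})^{-5/4}\,du\in\big[\tfrac14,\tfrac34\big].$$

For small $\delta$, we have $\sum_jA_{m_j+\sqrt\delta\,za_j}(a_j,a_j)\ge\frac12\mathbf 1$ for all $z\in[0,1]$. Changing variables to $\zeta$, the extra steps therefore contribute at least $\frac\delta{16}(\zeta(s)-\zeta(t))^2$ to $G^p$.

On the loop steps,

$$Y'(\tau)=(X'+X'')(\tau)+O(\delta e^{-\tau}),\qquad F^p(X(\tau))-F^p(X(s))=O\big(\delta\min(1,|\tau-s|)\big),$$

with constants independent of $\delta$ and $\theta$. These steps contribute

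$$\Gamma^p(\omega s,\omega t)+O\big(\delta^2e^{-\min(s,t)}\min(1,|s-t|)^2\big).$$

Since

$$|\zeta(s)-\zeta(t)|\ge\tfrac15e^{-\min(s,t)/4}\min(1,|s-t|), \tag{9}$$

the error term is $O\big(\delta^2(\zeta(s)-\zeta(t))^2\big)$. Fix $\delta$ small enough for all the preceding requirements, and so that this error is at most $\frac{\delta}{32}(\zeta(s)-\zeta(t))^2$.

Let

$$\Lambda(s,t)=\operatorname{dist}(\omega(s-t),2\pi\mathbb Z)+|\zeta(s)-\zeta(t)|.$$

There are constants $c_1,C_1>0$ such that

$$G^p\ge c_1\Lambda^2,\qquad|Y(s)-Y(t)|\le C_1\Lambda(s,t),\qquad\Lambda(\log n,\log n')\ge c_1/n\quad(n'\ne n).$$

The first bound follows from (7) and the estimates above. The second follows from the formulas for $Y'$, the periodicity of $\gamma$, and $|e^{-s}-e^{-t}|\le4|\zeta(s)-\zeta(t)|$. For the third, if $|\log n-\log n'|\le1$ then the distance term is at least $\omega/(2n)$. Otherwise (9) gives at least $n^{-1/4}/5$.

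Set $\varrho_n^p=-\int_0^{\log n}\langle F^p(X),(Y^p)'\rangle\,d\tau$. The three bounds give $\mu>0$ such that, for all positive integers $n,n'$,

$$\varrho^p_n-\varrho^p_{n'}-\langle F^p(X_n),Y^p_{n'}-Y^p_n\rangle=G^p(\log n,\log n')\ge\mu|Y^p_{n'}-Y^p_n|^2+\frac\mu n|Y^p_{n'}-Y^p_n|. \tag{10}$$

*Step 4: the environment.* For $p\in Q$, define

$$R^p(z)=\inf_{n\ge1}\Big\{\varrho_n^p-\langle F^p(X_n),z-Y_n^p\rangle-\mu|z-Y_n^p|^2-\frac\mu n|z-Y_n^p|\Big\}.$$

Taking $n'=1$ in (10) bounds $\varrho_n^p$ from below, so $R^p$ is finite everywhere. The function $R^p(z)+\mu|z|^2$ is concave, so $R^p$ is continuous and strongly concave. By (10), $R^p(Y_n^p)=\varrho_n^p$. Let

$$K^p=\Big\{(z,\rho):\ z\in\Delta^T,\ \min_{\Delta^T}R^p\le\rho\le R^p(z)\Big\}.$$

For $q\notin Q$ the flow $X^q$ is constant in $s$, and we let $K^q=\{(X^q,0)\}$. Strong concavity makes this environment regular, with Lipschitz best-response flows.

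Start from any belief in $K$ with flow $X_1+h$, where $h$ is small. Suppose that the flow of $y_n$ is $X_n+h/n$, and let $\xi=F^p(X_n+h/n)$. Since $F$ is Lipschitz, a bound on $|h|$ independent of $n$ ensures $|\xi-F^p(X_n)|\le\mu/n$. The $n$-th term in the definition of $R^p$ then gives, for every $z$,

$$\langle\xi,z\rangle+R^p(z)\le\langle\xi,Y_n^p\rangle+R^p(Y_n^p)-\mu|z-Y_n^p|^2. \tag{11}$$

So the best-response flow is $Y_n$. By (8), the flow of $y_{n+1}$ is $X_{n+1}+h/(n+1)$, which completes the induction.

Finally, (11) gives, for $p\in Q$,

$$\mathcal E^p(y_n)\ge\mu\,|X_n^p+h^p/n-Y_n^p|^2\longrightarrow\mu\,\omega^2\delta^2\sum\big(|a^p|^2+|b^p|^2\big),$$

where the sum runs over the list of triples. This limit is positive, because $c_p+\omega\ell_p>0$. ∎

#### Proof of Theorem 2

Apply Lemma 2 with $Q$ the set of all populations. By Lemma 1, $(w_p,v_p)\ne(0,0)$ for every $p$.

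(a) Now $\Psi$ has a Lipschitz derivative, so

$$\Psi(y_{n+1})-\Psi(y_n)=\frac{\dot\Psi(y_n)}{n+1}+O(n^{-2}).$$

As $\Psi$ is bounded and $\dot\Psi\ge0$, the series $\sum_n\dot\Psi(y_n)/(n+1)$ converges.

Suppose $\dot\Psi(y_n)\ge2\varepsilon$. By uniform continuity, $\dot\Psi$ then stays above $\varepsilon$ until the subsequent step sizes add up to a fixed positive amount. This is impossible for large $n$, so $\dot\Psi(y_n)\to0$.

Lemma 2 and compactness give $r^p(y_n)\to0$. By (2) and (4), $(n+1)\mathcal E^p(y_{n+1})=n\mathcal E^p(y_n)+o(1)$. Hence $\mathcal E^p(y_n)\to0$.

(b) Interpolate $(y_n)$ linearly, giving step $n$ the duration $1/(n+1)$. The best-response correspondence $B$ has a closed graph and non-empty compact convex values. By Benaïm, Hofbauer and Sorin (2005, Section 4), the translates of the interpolated path are precompact for uniform convergence on any interval $[0,W]$. Moreover, each limit as the shift tends to infinity is a Lipschitz solution of $\dot y\in B(y)-y$.

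Along such a solution, put $\hat y=y+\dot y$. Fix a time $t$ at which the inclusion holds and $V^p(F^p(\mathbf m))$ is differentiable. The function

$$t'\mapsto V^p\big(F^p(\mathbf m(t'))\big)-\big\langle F^p(\mathbf m(t')),\hat{\mathbf m}^p(t)\big\rangle-\hat\rho^p(t)$$

is non-negative and vanishes at $t$, so its derivative there is zero. It follows that (2) and (3) hold for almost every $t$. In particular, $\int_0^W\dot\Psi\le C$, where $C$ denotes constants independent of $W$ and of the solution.

If $w+v>0$, then (3) gives $\int_0^W\mathcal E\le C$.

If $w+v=0$, then $-v\cdot A_m$ is symmetric and positive semidefinite. The Cauchy–Schwarz inequality gives $|v_pr^p|\le C\dot\Psi^{1/2}$. Integrating (2) then yields $\int_0^W\mathcal E\le C(1+\sqrt W)$.

In both cases, the upper limit of the time average of $\mathcal E$ along the interpolated path is at most $C(1+\sqrt W)/W$. Letting $W\to\infty$ proves (1). ∎

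#### Proofs of the corollaries

*Corollary 1.* A certificate either has $w\ne0$, so that $F$ is potential, or has $w=0<v$, so that $F$ is monotone. Conversely, use $(1,0)$ or $(0,1)$. ∎

*Corollary 2.* The three classes have the certificates $(w,0)$, $(0,v)$ and $(w,-w)$.

Conversely, take a certificate and apply Lemma 1. If $w=0$, then $v>0$. If $w_1w_2>0$, then $w$ or $-w$ is positive. Otherwise, relabel so that $w_1>0>w_2$. Then $v_2>0$, and hence $v_1\ne0$. If $v_1>0$, then $v$ is positive.

In the remaining case, $\lambda_p=-v_p/w_p>0$ for both $p$. Fix $m$, $a\in\mathcal T_{\{1\}}$ and $b\in\mathcal T_{\{2\}}$. Let $h_{11},h_{12},h_{22}$ be the values of $D^2\Phi(m)$ on $(a,a)$, $(a,b)$ and $(b,b)$. Monotonicity gives

$$\lambda_1h_{11}s^2+(\lambda_1+\lambda_2)h_{12}st+\lambda_2h_{22}t^2\ge0\quad\text{for all }s,t .$$

So $h_{11},h_{22}\ge0$ and

$$h_{12}^2\le\frac{4\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}\,h_{11}h_{22}\le h_{11}h_{22}.$$

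Thus $\Phi$ is convex. ∎

*Corollary 3.* Take a certificate. If $w=0$ or $v=0$, the other weight is positive by Lemma 1. Otherwise neither weight has a zero entry.

Let $a\in\mathcal T_{\{p\}}$ and $b\in\mathcal T_{\{q\}}$. Since there is no self-influence, monotonicity at $a\pm b$ gives $v\cdot A_m(a,b)=-v\cdot A_m(b,a)$. Comparing this with the symmetry of $w\cdot A_m$, we get $v_p/w_p=-v_q/w_q$ along every edge.

The graph is therefore bipartite, with $v=\kappa w$ on one side $I$ and $v=-\kappa w$ on the other side $J$, for some $\kappa>0$. On $I$ we have $(1+\kappa)w\ge0$, so $w$ is positive there.

Conversely, the first two classes have the certificates $(w,0)$ and $(0,v)$. For the third, let $w$ be positive on the side $I$, and put $v=w$ on $I$ and $v=-w$ on $J$. Then $w+v\ge0$. Splitting $a=a_I+a_J$ gives

$$v\cdot A_m(a,a)=w\cdot A_m(a_I,a_J)-w\cdot A_m(a_J,a_I)=0,$$

so $(w,v)$ is a certificate. ∎
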